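\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\leqc}{\leq_{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\Pairs}{\mathcal{C}}
\newcommand{\Prob}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Instability of martingale transport on a prescribed set]{Instability of martingale optimal transport\\ off lines and strictly convex plane curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\"uckerhoff and Juillet showed that martingale optimal transport, which is stable on the real line, is unstable on $\R^d$ for $d\geq2$. We determine all closed connected sets $S\subset\R^d$ for which the instability persists when the terminal marginals must be carried by $S$. It persists for every such set, with two exceptions: subsets of a line and strictly convex plane curves. Outside these exceptions, five initial atoms suffice to make the value for the distance cost discontinuous, and no martingale coupling can be selected continuously. On strictly convex plane curves, stability holds without any irreducibility assumption. On closed convex $C^2$ curves of positive curvature, the modulus of continuity has the exact order $\sqrt{\delta\log(1/\delta)}$. The martingale Wasserstein inequality fails on every closed connected set that is not contained in a line: its best constant for $N$ initial atoms is exactly $N$.
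\end{abstract}

\maketitle

\section{Introduction}

Let $\Prob_1(\R^d)$ be the set of probability measures on $\R^d$ with a finite first moment, equipped with the Wasserstein distance $\W$ associated with the Euclidean norm $|\cdot|$. We write $\bar p$ for the barycentre of $p\in\Prob_1(\R^d)$. A coupling $\pi(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)\pi_x(\mathrm dy)$ of $\mu,\nu\in\Prob_1(\R^d)$ is a martingale coupling if $\bar\pi_x=x$ for $\mu$-almost every $x$. By Strassen's theorem, the set $\Pi_M(\mu,\nu)$ of these couplings is nonempty exactly when $\mu$ is below $\nu$ in the convex order, written $\mu\leqc\nu$. For a continuous cost $c$ of at most linear growth we consider
\begin{equation}\label{eq:MOT}\tag{MOT}
V^M_c(\mu,\nu)=\min_{\pi\in\Pi_M(\mu,\nu)}\int c(x,y)\de\pi(x,y).
\end{equation}
The value for the cost $c_1(x,y)=|x-y|$ is denoted by $\M(\mu,\nu)$.

This paper is about the way in which the stability of \eqref{eq:MOT} depends on the set of possible terminal states. For a closed set $S\subset\R^d$ let
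\[
\Pairs(S)=\{(\mu,\nu)\in\Prob_1(\R^d)^2:\ \mu\leqc\nu,\ \nu(S)=1\}.
\]
The first marginal is not required to lie on $S$; it is automatically carried by the convex hull $\conv S$. Convergence in $\Pairs(S)$ means $\W$-convergence of both marginals.

\subsection*{Stability on the line, instability on $\boldsymbol{\R^d}$}

We say that one of the following properties \emph{holds on $S$} if it holds for every convergent sequence $(\mu_n,\nu_n)\to(\mu,\nu)$ in $\Pairs(S)$ and every cost $c$ as above.
\begin{itemize}
\item[(S1)] \textit{Minimizers:} If $\pi_n$ solves \eqref{eq:MOT} for $(\mu_n,\nu_n)$, then all weak limit points of $(\pi_n)$ solve it for $(\mu,\nu)$.
\item[(S2)] \textit{Values:} $V^M_c(\mu_n,\nu_n)$ tends to $V^M_c(\mu,\nu)$.
\item[(S3)] \textit{Couplings:} Each element of $\Pi_M(\mu,\nu)$ is the weak limit of some sequence $\pi_n\in\Pi_M(\mu_n,\nu_n)$.
\end{itemize}
Any sequence $\pi_n\in\Pi_M(\mu_n,\nu_n)$ is relatively compact for $\W$, with limit points in $\Pi_M(\mu,\nu)$; see for instance \cite[Lemma 2.2]{MW}. It follows that $V^M_c$ is lower semicontinuous and that (S3) $\Rightarrow$ (S2) $\Rightarrow$ (S1).

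On $S=\R$, properties (S1) and (S2) are due to Backhoff-Veraguas and Pammer \cite{BP} and to Wiesel \cite{Wi}, and (S3) to Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP}. Jourdain and Margheriti \cite{JM} proved on $\R$ the martingale Wasserstein inequality
\begin{equation}\label{eq:MWI}\tag{MWI}
\M(\mu,\nu)\leq C\,\W(\mu,\nu)
\end{equation}
with $C=2$. Br\"uckerhoff and Juillet \cite{BJ} showed that (S1), (S2), (S3) and \eqref{eq:MWI} all fail on $S=\R^d$ when $d\geq2$.

Later work has gone in two directions. On the negative side, Jourdain and Shao \cite{JS} disproved the $L^\rho$ versions of \eqref{eq:MWI} for $\rho<2$ and $d\geq2$. Beiglb\"ock, Hasenbichler and Pammer \cite[Theorem 1.5]{BHP} showed that (S3) can fail for irreducible pairs converging in total variation. On the positive side, stability has been recovered under strengthened forms of irreducibility. Mattesini and Wiesel \cite{MW} assume that $\nu$ is not carried by a hyperplane and that there are martingale couplings whose densities with respect to $\mu_n\otimes\nu_n$ are uniformly bounded above and below; for bounded supports they obtain a square-root rate. The results \cite[Proposition 2.6]{BHP} and \cite[Theorem 1.10]{Er} cover irreducible pairs for which the support of $\mu$ lies compactly inside the convex hull of the support of $\nu$.

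In these counterexamples the location of the terminal mass is chosen to suit the construction. They do not tell us what happens on a given set, such as a sphere, a space curve or a fractal.

\subsection*{Instability on a prescribed set}

We answer this question for all closed connected sets, with no regularity assumption. By a \emph{strictly convex plane curve} we mean a closed connected set with more than one point that lies in a two-dimensional affine plane and has no three collinear points. We shall see that such a set lies on the boundary of its convex hull in that plane. Circles and parabolas are examples.

\begin{theorem}\label{thm:main}
Let $S\subset\R^d$ be closed and connected.
\begin{itemize}
\item[(i)] Suppose that $S$ is neither a subset of a line nor a strictly convex plane curve. Then there are two sequences $(\mu_n^-,\nu_n^-)$ and $(\mu_n^+,\nu_n^+)$ in $\Pairs(S)$ with a common limit $(\mu,\nu)$, such that:
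\begin{itemize}
\item[(a)] $\mu_n^\pm$ is carried by at most $5$ points and $\nu_n^\pm$ by at most $d+6$ points;
\item[(b)] $\Pi_M(\mu_n^\pm,\nu_n^\pm)$ has a single element $\pi_n^\pm$;
\item[(c)] $\pi_n^\pm$ converges to some $\pi^\pm\in\Pi_M(\mu,\nu)$, and $\int c_1\de\pi^-\neq\int c_1\de\pi^+$.
\end{itemize}
In particular \textup{(S1)}, \textup{(S2)} and \textup{(S3)} fail on $S$, the first two for the cost $c_1$. Moreover, there is no weakly continuous map on $\Pairs(S)$ that assigns to each pair one of its martingale couplings.
\item[(ii)] If $S$ is a subset of a line or a strictly convex plane curve, then \textup{(S1)}, \textup{(S2)} and \textup{(S3)} hold on $S$.
\end{itemize}
\end{theorem}

The choice $S=\R^d$ gives the failure of (S1)--(S3) found in \cite{BJ}. Part (i) also applies to the boundary of a triangle, to every plane arc with an inflection, and to every closed connected set that is not contained in a plane.

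In part (ii) the case of a line is the theorem of \cite{BJMP}, and the case of a curve is new. It is not covered by the criteria above: the pairs may have a continuum of irreducible components, and the support of $\mu$ may touch $S$.

For smooth curves we can give the exact rate. Equip $\R^d\times\R^d$ with the distance $|x-x'|+|y-y'|$, and for compact $S$ put
\[
\omega_S(\delta)=\sup\big(V^M_c(\mu,\nu)-V^M_c(\mu',\nu')\big).
\]
The supremum is over all $1$-Lipschitz costs $c$ and all $(\mu,\nu),(\mu',\nu')\in\Pairs(S)$ with $\W(\mu,\mu')+\W(\nu,\nu')\leq\delta$. Kantorovich--Rubinstein duality and the minimax theorem give
\[
\min_{\pi\in\Pi_M(\mu,\nu)}\W(\pi,\pi')=\sup_{c\ 1\text{-Lipschitz}}\Big(V^M_c(\mu,\nu)-\int c\de\pi'\Big).
\]
Hence $\omega_S(\delta)$ is also the supremum, over the same pairs, of the Hausdorff distance between $\Pi_M(\mu,\nu)$ and $\Pi_M(\mu',\nu')$. In particular (S3) holds on $S$ if $\omega_S(\delta)\to0$ as $\delta\to0$.

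\begin{theorem}\label{thm:rate}
Let $S\subset\R^2$ be the boundary of a convex body, of class $C^2$ and with positive curvature. There is $C>0$ such that for all $\delta\in(0,\frac12]$
\[
C^{-1}\sqrt{\delta\log(1/\delta)}\ \leq\ \omega_S(\delta)\ \leq\ C\sqrt{\delta\log(1/\delta)}.
\]
The lower bound is realized by pairs with $\nu=\nu'$.
\end{theorem}

For \eqref{eq:MWI}, strictly convex curves are no longer an exception. On these curves stability therefore holds although the inequality fails.

\begin{theorem}\label{thm:MWI}
Let $S\subset\R^d$ be closed, connected and not contained in a line. For every $N\geq1$,
\[
\sup\Big\{\frac{\M(\mu,\nu)}{\W(\mu,\nu)}:\ (\mu,\nu)\in\Pairs(S),\ \mu\neq\nu,\ \mu\text{ is carried by at most $N$ points}\Big\}=N.
\]
Thus, for closed connected $S$, \eqref{eq:MWI} holds on $\Pairs(S)$ with a finite constant if and only if $S$ lies in a line.
\end{theorem}

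For $S=\R^2$ a lower bound of order $N$ is contained in \cite{BJ}.

\begin{remark}
Let $S_k=\{(t,t^2,\dots,t^k):t\in\R\}$. A pair in $\Pairs(S_k)$ prescribes the law of a real random variable and the joint law of its first $k$ conditional moments. By Theorem \ref{thm:main}, this transport problem is stable if and only if $k\leq2$. The curve $\{(s,\log s):s>0\}$ is also on the stable side. It corresponds to prescribing the joint law of an asset price and its VIX at one date, and the law of the price at the next. Stability of VIX bounds when only the laws of the price are prescribed is studied in \cite{JP}.
\end{remark}

\section{Proofs}

We begin with a topological lemma that is used in both parts of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:top}
Let $S$ be a connected metric space and $\Phi$ a function on the $k$-element subsets of $S$. If $(y_1,\dots,y_k)\mapsto\Phi(\{y_1,\dots,y_k\})$ is locally constant on the set of tuples with distinct entries, then $\Phi$ is constant.
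\end{lemma}

\begin{proof}
Any two $k$-element sets are linked by exchanges of single points. It is therefore enough to show, for a set $A$ of $k+1$ points, that $\Phi(A\setminus\{a\})$ does not depend on $a\in A$. Suppose that it takes a value $v$ exactly for $a$ in a nonempty proper subset $A_1$ of $A$, and let $A_2=A\setminus A_1$. For $a\in A_1$ and $b\in A_2$ put
\[
U_{ab}=\big\{s\in S\setminus A:\ \Phi\big((A\setminus\{a,b\})\cup\{s\}\big)\neq v\big\}.
\]
This set is open and closed in $S\setminus A$. It contains all points of $S\setminus A$ near $a$ and no point near $b$. Hence $A_1\cup\bigcup_{a\in A_1}\bigcap_{b\in A_2}U_{ab}$ is open and closed in $S$. It contains $A_1$ and misses $A_2$, which contradicts connectedness.
\end{proof}

Part (i) of Theorem \ref{thm:main} needs two constructions. In the first, a simplex with vertices in $S$ collapses. A loss of dimension in the limit is also the mechanism behind the examples of \cite{BJ} and \cite{MW}.

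\begin{lemma}\label{lem:flat}
Let $S\subset\R^d$ be closed and connected, with affine hull $\R^d$. If $S$ contains $d+1$ distinct affinely dependent points, then there are sequences satisfying \textup{(a)--(c)} of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
The indicator of affine independence is not constant on the $(d+1)$-element subsets of $S$. By Lemma \ref{lem:top} it is not locally constant. Since independence is an open condition, there are distinct, affinely dependent points $y_0,\dots,y_d\in S$ and affinely independent points $y_0^n,\dots,y_d^n\in S$ with $y_i^n\to y_i$.

Choose $\sigma\in\R^{d+1}\setminus\{0\}$ with $\sum_i\sigma_i=0$ and $\sum_i\sigma_iy_i=0$, and let $g(x)=\sum_i\sigma_i|x-y_i|$. The Euclidean distance is strictly conditionally negative definite \cite{Sc}, so that $\sum_j\sigma_jg(y_j)=\sum_{i,j}\sigma_i\sigma_j|y_i-y_j|<0$. Hence $g$ is not constant on $\conv\{y_0,\dots,y_d\}$. We can thus find probability vectors $p,q$ with positive entries such that $x_1=\sum_ip_iy_i$ and $x_2=\sum_iq_iy_i$ satisfy $g(x_1)\neq g(x_2)$. After shrinking $\sigma$, the vectors $p\pm\sigma$ and $q\pm\sigma$ are nonnegative. Then
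\[
\pi^\pm=\frac12\sum_i(p_i\pm\sigma_i)\delta_{(x_1,y_i)}+\frac12\sum_i(q_i\mp\sigma_i)\delta_{(x_2,y_i)}
\]
are martingale couplings with the same marginals, and $\int c_1\de(\pi^+-\pi^-)=g(x_1)-g(x_2)\neq0$.

Define $\pi_n^\pm$ by the same formula, replacing $y_i$ by $y_i^n$, $x_1$ by $\sum_i(p_i\pm\sigma_i)y_i^n$ and $x_2$ by $\sum_i(q_i\mp\sigma_i)y_i^n$. These are martingale couplings that converge to $\pi^\pm$. Each is the only one with its marginals, because a probability measure on affinely independent points is determined by its barycentre.
\end{proof}

The second construction is for curves such as $(t,t^2,t^3)$, on which no simplex can collapse without merging vertices. It is inspired by a result of Athanasiadis, De Loera, Reiner and Santos \cite[Theorem 1.1]{ADRS}: for nine points on this curve, whether a subdivision of their convex hull comes from a convex function can depend on the position of the points. We need a version that applies to arbitrary continuous curves in general position.

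Let $d\geq3$ and let $\gamma:[0,1]\to\R^d$ be continuous, with the property that any $d+1$ distinct parameters give affinely independent points. Put $v(t)=(1,\gamma(t))\in\R^{d+1}$. The determinant of $v(s_0),\dots,v(s_d)$ does not vanish on the connected set $\{s_0<\dots<s_d\}$, so it has constant sign there. Consequently, a nonzero affine function that vanishes at $d$ points of the curve changes sign along the curve at these points and vanishes nowhere else on it.

For $0<t_1<\dots<t_{d+6}<1$ write $y_i=\gamma(t_i)$ and $v_i=v(t_i)$. Let $E=\{5\}\cup\{i:10\leq i\leq d+6\}$, a set of $d-2$ indices, and define
\begin{gather*}
F_1=E\cup\{2,3\},\quad F_2=E\cup\{3,8\},\quad F_3=E\cup\{7,8\},\quad F_4=E\cup\{2,7\},\\
B=E\cup\{2,3,7,8\},\qquad (j_1,j_2,j_3,j_4)=(1,4,9,6).
\end{gather*}
The $j_k$ are the indices outside $B$. For $k\in\{1,2,3,4\}$ we read $k+1$ cyclically. Let $\ell_k$ be an affine function with $\ell_k(y_i)=0$ for $i\in F_k$ and $\ell_k(y_{j_k})>0$. The signs of these functions are
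\[
\begin{array}{c|ccccccccc}
 &y_1&y_2&y_3&y_4&y_5&y_6&y_7&y_8&y_9\\ \hline
\ell_1&+&0&0&+&0&-&-&-&-\\
\ell_2&-&-&0&+&0&-&-&0&+\\
\ell_3&-&-&-&-&0&+&0&0&+\\
\ell_4&+&0&-&-&0&+&0&-&-
\end{array}
\]
So $\ell_k(y_i)>0$ exactly for $i\in\{j_k,j_{k+1}\}$. The number
\[
\Lambda=\prod_{k=1}^4\frac{\ell_k(y_{j_{k+1}})}{\ell_k(y_{j_k})}>0
\]
depends only on $t_1,\dots,t_{d+6}$. Multiplying the $\ell_k$ by positive constants, we may and do assume that
\begin{equation}\label{eq:norm}
\ell_k(y_{j_{k+1}})=\Lambda^{1/4}\,\ell_{k+1}(y_{j_{k+1}}),\qquad k=1,\dots,4.
\end{equation}

\begin{lemma}\label{lem:wall}
The number $\Lambda$ is a continuous and strictly monotone function of $t_1$, and $\Lambda=1$ for some choice of $t_1,\dots,t_{d+6}$.
\end{lemma}

\begin{proof}
Fix $t_5,\dots,t_{d+6}$ arbitrarily. With $[ijk]=|\det(v_i,v_j,v_k,(v_e)_{e\in E})|$ we have
\[
\Lambda=\frac{[234]\,[389]\,[678]\,[127]}{[123]\,[348]\,[789]\,[267]}.
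\]
Each index occurs equally often in the numerator and in the denominator. The quotient is therefore unchanged if we rescale the vectors, or compute the determinants in another basis. We use the basis $v_8,v_7,v_9,(v_e)_{e\in E}$. For $t\in(0,t_5)\cup\{t_6\}$ the coefficient of $v_9$ in $v(t)$ is nonzero. Hence, modulo the span of $(v_e)_{e\in E}$, the vector $v(t)$ is a nonzero multiple of $\xi(t)v_8+\eta(t)v_7+v_9$, with $\xi$ and $\eta$ continuous. Write $\xi_i=\xi(t_i)$ and $\eta_i=\eta(t_i)$. After rescaling,
\[
[127]=|\xi_1-\xi_2|,\quad[267]=|\xi_2-\xi_6|,\quad[348]=|\eta_3-\eta_4|,\quad[389]=|\eta_3|,\quad[678]=[789]=1,
\]
while $[123]$ and $[234]$ are twice the areas of the triangles with the corresponding vertices $(\xi_i,\eta_i)$.

No bracket vanishes, whatever $t_1<\dots<t_4$ are. So on $(0,t_5)$ the functions $\xi$ and $\eta$ are injective, $\eta\neq0$, $\xi\neq\xi_6$, and no three points $(\xi(t),\eta(t))$ are collinear. It follows that $\eta=f\circ\xi$ on $(0,t_5)$, where $f$ is a continuous strictly monotone function on an open interval. The second divided differences of $f$ never vanish, so $f$ is strictly convex or strictly concave. In terms of the slopes $s_{ij}=(\eta_j-\eta_i)/(\xi_j-\xi_i)$ we obtain
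\[
\Lambda=\frac{|s_{34}-s_{23}|}{|s_{23}-s_{12}|}\cdot\frac{|\eta_3|}{|s_{34}|\,|\xi_2-\xi_6|}.
\]
Only $s_{12}$ depends on $t_1$. It is strictly monotone in $t_1$ and never equal to $s_{23}$, which proves the first claim.

Let $t_1,t_2\uparrow t_3$ with $t_3,t_4$ fixed. Then $s_{12}$ and $s_{23}$ tend to the same one-sided derivative of $f$ at $\xi_3$, and this derivative differs from $s_{34}$. Thus $\Lambda\to\infty$. Now let $t_3,t_4\downarrow t_2$ with $t_1,t_2$ fixed. Then $s_{23}$ and $s_{34}$ tend to the same one-sided derivative at $\xi_2$. It differs from $s_{12}$, and it is nonzero because $f$ is strictly monotone and convex or concave. Thus $\Lambda\to0$. Since $\Lambda$ is continuous on the connected set $\{0<t_1<\dots<t_4<t_5\}$, it takes the value $1$.
\end{proof}

To obtain uniqueness of couplings we use, as in \cite{BJ}, a convex function with the same integral under both marginals. The link between piecewise affine convex functions and extremal measures in the convex order is developed in \cite{KMSW}.

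\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
The last two sentences of the statement follow from (b) and (c). Indeed, the $\pi_n^\pm$ are minimizers, any selection must choose them, and the more expensive of $\pi^\pm$ is not a minimizer for $c_1$.

Working in the affine hull of $S$, we may assume that this hull is $\R^d$, with $d\geq2$. By Lemma \ref{lem:flat} we may also assume that any $d+1$ distinct points of $S$ are affinely independent. Then $d\geq3$, since $S$ is not a strictly convex plane curve.

\textit{Step 1: $S$ contains an arc.} Take a closed ball that is centred at a point of $S$ and does not contain $S$. Let $K$ be the component of the centre in the intersection of $S$ with the ball. Then $K$ meets the boundary sphere. Otherwise, by compactness, a relatively open and closed subset of the intersection would contain $K$ and miss the sphere, and it would disconnect $S$. So $K$ is an infinite compact connected set.

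Mairhuber's theorem \cite{Ma} states that if a compact subset of a Euclidean space has at least $m\geq2$ points and carries continuous real functions $f_1,\dots,f_m$ with $\det(f_i(z_j))\neq0$ for all distinct $z_1,\dots,z_m$, then it is homeomorphic to a subset of a circle. We apply this to $K$, with the constant $1$ and the $d$ coordinates. It follows that there is a continuous injection $\gamma:[0,1]\to S$. We use the notation introduced before Lemma \ref{lem:wall} and fix parameters with $\Lambda=1$.

\textit{Step 2: the limit couplings.} For $k=1,\dots,4$ put $C_k^-=F_k\cup\{j_k\}$ and $C_k^+=F_k\cup\{j_{k+1}\}$. The simplices with these vertex sets have a common facet and lie on the same side of it. Choose $x_k$ in the intersection of their interiors. Let $p_k^\pm$ be the positive measure on $\{y_i:i\in C_k^\pm\}$ with mass $m_k=1/\ell_k(x_k)$ and barycentre $x_k$. Since $\int\ell_k\de p_k^\pm=1$,
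\[
p_k^-(\{y_{j_k}\})=\frac1{\ell_k(y_{j_k})},\qquad p_k^+(\{y_{j_{k+1}}\})=\frac1{\ell_k(y_{j_{k+1}})}.
\]
The signed measure $\sigma_k=p_k^+-p_k^-$ annihilates affine functions and is carried by $d+2$ points that span $\R^d$. It is thus determined by its mass at $y_{j_k}$, and does not depend on the choice of $x_k$. By \eqref{eq:norm} with $\Lambda=1$, the masses of $\sigma_k$ and $\sigma_{k+1}$ at $y_{j_{k+1}}$ cancel. So $\sigma=\sigma_1+\dots+\sigma_4$ is carried by $\{y_i:i\in B\}$.

Put $C_0^\pm=B$. Let $p_0^-$ be a positive multiple of $\sum_{i\in B}\delta_{y_i}$, so large that $p_0^+=p_0^--\sigma$ is nonnegative. The measures $p_0^\pm$ have the same mass $m_0$ and the same barycentre $x_0$. With $m=m_0+\dots+m_4$, the measures
\[
\pi^\pm=\frac1m\sum_{k=0}^4\delta_{x_k}\otimes p_k^\pm
\]
are martingale couplings with the same marginals $(\mu,\nu)\in\Pairs(S)$.

As a function of $x_1$, the quantity $m\int c_1\de(\pi^+-\pi^-)$ equals $\int|x_1-y|\de\sigma_1(y)$ plus a constant. This function is real analytic on the connected set $\R^d\setminus\{y_1,\dots,y_{d+6}\}$. It is not constant there, since it is continuous but not differentiable at $y_1$. Hence it does not vanish on any open set, and we can choose $x_1$ so that $\int c_1\de\pi^+\neq\int c_1\de\pi^-$.

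\textit{Step 3: the approximating couplings.} By Lemma \ref{lem:wall} there are $t_1^{n,-}\to t_1$ and $t_1^{n,+}\to t_1$ such that replacing $t_1$ by $t_1^{n,-}$ gives $\Lambda<1$, and replacing it by $t_1^{n,+}$ gives $\Lambda>1$. Obtain $p_k^{n,\pm}$ from $p_k^\pm$ by moving the atom at $y_1$, if there is one, to $\gamma(t_1^{n,\pm})$. Let $x_k^{n,\pm}$ be its barycentre. The martingale couplings $\pi_n^\pm=m^{-1}\sum_k\delta_{x_k^{n,\pm}}\otimes p_k^{n,\pm}$ converge to $\pi^\pm$. Their marginals $(\mu_n^\pm,\nu_n^\pm)$ satisfy (a), and it remains to prove (b).

Fix $n$ and a sign. From now on $y_i$ and $\ell_1,\dots,\ell_4$ refer to the perturbed parameters, with the normalization \eqref{eq:norm}. Put $\ell_0=0$ and $\psi=\max_{0\leq k\leq4}\ell_k$. By the table of signs, $\psi(y_i)=0$ exactly for $i\in B$, and only $\ell_k$ and $\ell_{k+1}$ are positive at $y_{j_{k+1}}$. By \eqref{eq:norm}, $\ell_{k+1}$ is the strictly larger of the two at this point if $\Lambda<1$, and $\ell_k$ is if $\Lambda>1$. Therefore
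\[
\{i:\psi(y_i)=\ell_k(y_i)\}=C_k^\pm,\qquad k=0,\dots,4.
\]
Let $\kappa\in\Pi_M(\mu_n^\pm,\nu_n^\pm)$ and let $\kappa_k$ be its kernel at $x_k^{n,\pm}$. Then $\sum_km_k\kappa_k=\sum_kp_k^{n,\pm}$, and the measures $m_k\kappa_k$ and $p_k^{n,\pm}$ agree on affine functions. Hence
\[
\sum_{k=0}^4m_k\int(\psi-\ell_k)\de\kappa_k=\sum_{k=0}^4\int(\psi-\ell_k)\de p_k^{n,\pm}=0 .
\]
The integrands are nonnegative, so $\kappa_k$ is carried by $\{y_i:i\in C_k^\pm\}$. For $k\geq1$ these points are affinely independent, which gives $m_k\kappa_k=p_k^{n,\pm}$. Subtraction gives the same for $k=0$. Thus $\kappa=\pi_n^\pm$.
\end{proof}

We turn to the stable case. A planar set is \emph{in convex position} if none of its points lies in the convex hull of the others. For such a set $S$, a \emph{chord} is a segment $e=[a,b]$ with distinct endpoints in $S$. Two distinct chords \emph{cross} if their relative interiors meet. We write $\ell_e$ for a signed distance to the line through $e$, $\Prob(S)$ for the probability measures on $S$, and
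\[
J_e(p)=\int|\ell_e|\de p-|\ell_e(\bar p)|\geq0.
\]
On a finite set in convex position, every function is an affine function plus a nonnegative combination of the $|\ell_e|$ over noncrossing chords. This replaces the representation of convex functions on $\R$ by the functions $|\cdot-a|$, on which the one-dimensional theory rests; see \cite{BHP} for the role of such decompositions. We truncate the coefficients of a dual optimizer in this representation. As in the penalization argument of \cite{MW}, the aim is to compare $V_c^M$ with a quantity that is Lipschitz in the marginals.

\begin{lemma}\label{lem:key}
Let $S\subset\R^2$ be compact and in convex position, with at least three points. Suppose that its chords are partitioned into classes $\Gamma$, and that there are positive numbers $\varepsilon$, $L$ and $L_\Gamma$ with the following properties.
\begin{itemize}
\item[(H1)] $\W(\delta_y,q)\leq\varepsilon+L|y-\bar q|$ for all $y\in S$ and $q\in\Prob(S)$.
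\item[(H2)] If $e,f\in\Gamma$, $p\in\Prob(S)$, and $q$ is a probability measure on the endpoints of $e$, then
\[
\W(p,q)\leq\varepsilon+L|\bar p-\bar q|+L_\Gamma J_f(p).
\]
\item[(H3)] If finitely many noncrossing chords carry weights $\alpha_e\geq0$ with $\sum_{e\in\Gamma}\alpha_e\leq L_\Gamma$ for every $\Gamma$, then $\sum_e\alpha_e|\ell_e|$ becomes $L$-Lipschitz on $\conv S$ after adding a suitable affine function.
\end{itemize}
Then $\omega_S(\delta)\leq\varepsilon+(1+2L)\delta$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Let $c$ be $1$-Lipschitz, $(\mu,\nu),(\mu',\nu')\in\Pairs(S)$ and $\pi'\in\Pi_M(\mu',\nu')$. We have to show that
\begin{equation}\label{eq:goal}
V_c^M(\mu,\nu)\leq\int c\de\pi'+\varepsilon+(1+2L)\big(\W(\mu,\mu')+\W(\nu,\nu')\big).
\end{equation}

\textit{Step 1: reduction to finite supports.} Let $G_n:\conv S\to\conv S$ and $H_n:S\to S$ be Borel maps with finite range that move points by at most $1/n$. Given a martingale $(X,Y)$ with $Y\in S$, put $Y_n=H_n(Y)$ and $X_n=\E[Y_n\mid G_n(X)]$. Then $(X_n,Y_n)$ is a martingale with finitely many values, $Y_n\in S$, and $|X_n-X|\leq3/n$. Apply this to $\pi'$ and to some element of $\Pi_M(\mu,\nu)$. The left side of \eqref{eq:goal} is lower semicontinuous and the right side is continuous. We may therefore assume that all four marginals have finite support. Let $A\subset S$ be a finite set of at least three points that carries $\nu$ and $\nu'$. It is the vertex set of the polygon $P=\conv A$.

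\textit{Step 2: truncation of a dual optimizer.} Linear programming duality provides functions $\varphi$ on the support of $\mu$ and $\psi$ on $A$ such that $V^M_c(\mu,\nu)=\int\varphi\de\mu-\int\psi\de\nu$ and
\begin{equation}\label{eq:dual}
\varphi(x)\leq\int\big(c(x,\cdot)+\psi\big)\de q\qquad\text{whenever }q\in\Prob(A),\ \bar q=x.
\end{equation}
Extend $\psi$ to $P$ by $\psi(z)=\min\{\int\psi\de q:q\in\Prob(A),\ \bar q=z\}$. This does not change its values on $A$, because these points are extreme in $P$. The graph of the extension is the lower boundary of a polytope whose vertices lie above $A$. So $\psi$ is convex, and it is affine on the triangles of some triangulation of $P$ by a set $D$ of noncrossing diagonals. Let $2\lambda_e\geq0$ be the jump of the normal derivative of $\psi$ across $e\in D$. The line through $e$ meets $P$ only in $e$. Hence the gradient of $\psi-\sum_{e\in D}\lambda_e|\ell_e|$ has no jump, and this function is affine on $P$.

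Choose $\alpha_e\in[0,\lambda_e]$ such that, for every class $\Gamma$,
\[
\sum_{e\in D\cap\Gamma}\alpha_e=\min\Big(L_\Gamma,\sum_{e\in D\cap\Gamma}\lambda_e\Big).
\]
Let $\psi_1$ be the $L$-Lipschitz function given by (H3) for these weights. Then $\psi_2=\psi-\psi_1$ is convex on $P$. Call $e\in D$ a \emph{wall} if $\alpha_e<\lambda_e$. The walls cut $P$ into closed convex polygons, and $\psi_2$ is affine on each of them.

For $z\in P$, let $q_z$ be the probability measure with barycentre $z$ on the vertices of a triangle of the triangulation that contains $z$. It does not depend on the choice of the triangle, and $\int\psi_i\de q_z=\psi_i(z)$ for $i=1,2$.

\textit{Step 3: stopping at the walls.} Let $x$ be an atom of $\mu$ and $x'$ an atom of $\mu'$. We claim that
\begin{equation}\label{eq:point}
\varphi(x)-\psi_2(x)\leq\int\big(c(x',\cdot)+\psi_1\big)\de\pi'_{x'}+\varepsilon+(1+2L)|x-x'|.
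\end{equation}
Among the polygons cut out by the walls, choose one, $R$, that contains $x$. Let $(\mathcal F_t)_{t\in[0,1]}$ be a Brownian filtration and $Y$ an $\mathcal F_1$-measurable variable with law $\pi'_{x'}$. Then $M_t=\E[Y\mid\mathcal F_t]$ is a continuous martingale in $P$ that starts at $x'$. Put $Z_t=M_t+x-x'$, and let $\tau$ be the minimum of $1$ and the first time at which $Z$ is in $\partial R$. Thus $Z_\tau\in R$. Let $p$ be the conditional law of $Y$ given $\mathcal F_\tau$, and let $q=q_{Z_\tau}$. These random measures have barycentres $M_\tau$ and $Z_\tau$. We show that almost surely
\begin{equation}\label{eq:three}
\W(p,q)\leq\varepsilon+L|x-x'|+\sum_{f\in D}\alpha_fJ_f(p).
\end{equation}
There are three cases.
\begin{itemize}
\item If $\tau=1$, then $p=\delta_Y$ and (H1) applies.
\item If $Z_\tau$ lies on a side $e$ of $P$, then $q$ is carried by the endpoints of $e$. Also $J_e(p)=0$, because $\ell_e$ does not change sign on $P$. We apply (H2) with $f=e$.
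\item If $Z_\tau$ lies on a wall $e$, then $q$ is again carried by the endpoints of $e$. The class $\Gamma$ of $e$ satisfies $\sum_{f\in D\cap\Gamma}\alpha_f=L_\Gamma$. We average (H2) over $f\in D\cap\Gamma$ with the weights $\alpha_f/L_\Gamma$.
\end{itemize}
The sum in \eqref{eq:three} equals $\int\psi_1\de p-\psi_1(M_\tau)$, and $\psi_1(Z_\tau)\leq\psi_1(M_\tau)+L|x-x'|$. Consequently
\begin{align*}
\int\big(c(x,\cdot)+\psi_1\big)\de q&\leq\int c(x',\cdot)\de p+|x-x'|+\W(p,q)+\psi_1(Z_\tau)\\
&\leq\int\big(c(x',\cdot)+\psi_1\big)\de p+\varepsilon+(1+2L)|x-x'|.
\end{align*}
We now take expectations. We have $\E p=\pi'_{x'}$, and the measure $\E q\in\Prob(A)$ has barycentre $\E Z_\tau=x$. Moreover $\E\int\psi_2\de q=\E\psi_2(Z_\tau)=\psi_2(x)$, since $\psi_2$ is affine on $R$. So \eqref{eq:dual} gives \eqref{eq:point}.

\textit{Step 4: conclusion.} Since $\psi_2$ is convex, $\int\psi_2\de\mu\leq\int\psi_2\de\nu$. Integrating \eqref{eq:point} against a $\W$-optimal coupling of $\mu$ and $\mu'$, we find
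\begin{align*}
V^M_c(\mu,\nu)&\leq\int(\varphi-\psi_2)\de\mu-\int\psi_1\de\nu\\
&\leq\int c\de\pi'+\int\psi_1\de(\nu'-\nu)+\varepsilon+(1+2L)\W(\mu,\mu').
\end{align*}
As $\psi_1$ is $L$-Lipschitz, \eqref{eq:goal} follows.
\end{proof}

\begin{lemma}\label{lem:compact}
If $S\subset\R^2$ is compact and in convex position, with at least three points, then $\omega_S(\delta)\to0$ as $\delta\to0$. In particular \textup{(S3)} holds on $S$.
\end{lemma}

\begin{proof}
We fix $\varepsilon>0$ and verify the hypotheses of Lemma \ref{lem:key}. If (H1) failed for every $L$, compactness would give $y\in S$ and $q\in\Prob(S)\setminus\{\delta_y\}$ with $\bar q=y$. The measure $q$ conditioned on $S\setminus\{y\}$ would have barycentre $y$. Then $y\in\conv(S\setminus\{y\})$, which is excluded.

Next, there is $L_0>0$ such that for all chords $f$ and all $p,q\in\Prob(S)$
\begin{equation}\label{eq:soft}
\W(p,q)\leq\frac\varepsilon2+L_0\Big(|\bar p-\bar q|+\int|\ell_f|\de(p+q)\Big).
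\end{equation}
Otherwise compactness would give two distinct probability measures with the same barycentre on the intersection of $S$ with a line. This is impossible, since that intersection has at most two points.

Partition $S$ into finitely many pieces of diameter at most $\rho=\varepsilon/(4L_0)$. Classify the chords by the unordered pair of pieces that contain their endpoints. If $e$ and $f$ are in the same class, then $|\ell_f|\leq\rho$ on $e$. For $p,q$ as in (H2) we get
\[
\int|\ell_f|\de q\leq\rho,\qquad\int|\ell_f|\de p\leq J_f(p)+|\bar p-\bar q|+\rho.
\]
Thus \eqref{eq:soft} gives (H2) with $L_\Gamma=L_0$ and any $L\geq2L_0$. Finally, (H3) holds as soon as $L$ is at least $L_0$ times the number of classes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
It suffices to prove (S3). If $S$ lies in a line, then so do all the marginals, and \cite{BJMP} applies. So let $S$ be a strictly convex plane curve; we may assume that $d=2$.

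No three points of $S$ are collinear, so being in convex position is a locally constant property of its four-element subsets. The set $S$ is infinite, and by Klein's observation \cite{ES} any five points with no three on a line include four in convex position. By Lemma \ref{lem:top}, all four-element subsets of $S$ are in convex position. By Carath\'eodory's theorem, so is $S$. If $S$ is bounded, Lemma \ref{lem:compact} finishes the proof.

We reduce the unbounded case to the bounded one by a change of num\'eraire, a device used for martingale transport on the line in \cite{CLM}. Let $K$ be the closed convex hull of $S$. The points of $S$ are extreme in $\conv S$, so $S\subset\partial K$. The set $K$ contains no line: otherwise $\partial K$ would be covered by two lines, and $S$ would have at most four points. Hence some linear form is positive on all nonzero recession directions of $K$. After an affine change of the coordinates $y=(y_1,y_2)$, we then have $y_1\geq a(1+|y|)$ on $K$ for some $a>0$. The map
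\[
T(y)=(1/y_1,\ y_2/y_1)
\]
is a continuous involution of the half-plane $H=\{y_1>0\}$ that maps segments onto segments. It is bounded on $K$. So $T(S)$ is bounded, connected and in convex position.

The closure $\hat S$ of $T(S)$ is in convex position too. Indeed, it lies in the boundary of $\conv\hat S$. A point of $\hat S$ that is not extreme would lie in an open segment that is relatively open in this boundary. The segment would meet $T(S)$ in one or two points. These would be isolated in $T(S)$, which is impossible.

For $(\mu,\nu)\in\Pairs(S)$ and $\pi\in\Pi_M(\mu,\nu)$, let $m=\int y_1\de\nu$ and
\[
\hat\mu=\frac1mT_\#(x_1\mu),\qquad\hat\nu=\frac1mT_\#(y_1\nu),\qquad\hat\pi=\frac1m(T\times T)_\#(y_1\pi),
\]
where $\#$ denotes the push-forward. The measure $\hat\pi$ has marginals $\hat\mu$ and $\hat\nu$. Its kernel at $T(x)$ is $T_\#(y_1\pi_x)/x_1$, with barycentre $x_1^{-1}\int(1,y_2)\de\pi_x=T(x)$. Applying the same operation to the new measures returns the old ones. So $\pi\mapsto\hat\pi$ is a bijection from $\Pi_M(\mu,\nu)$ onto $\Pi_M(\hat\mu,\hat\nu)$.

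Let $(\mu_n,\nu_n)\to(\mu,\nu)$ in $\Pairs(S)$ and $\pi\in\Pi_M(\mu,\nu)$. Then $m_n\to m$ and $(\hat\mu_n,\hat\nu_n)\to(\hat\mu,\hat\nu)$ in $\Pairs(\hat S)$. Lemma \ref{lem:compact} provides $\pi_n\in\Pi_M(\mu_n,\nu_n)$ with $\hat\pi_n\to\hat\pi$ weakly. All these measures are carried by the open set $H\times H$, so they also converge weakly as measures on it. Applying $T\times T$ shows that $y_1\pi_n\to y_1\pi$ weakly. Since $1/y_1$ is bounded and continuous on $K$, we conclude that $\pi_n\to\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The letter $C$ stands for positive constants that depend only on $S$.

\textit{Upper bound.} Arc distance and Euclidean distance are comparable on $S$. The radius $\rho(a,b,y)$ of the circle through three distinct points of $S$ extends to a continuous positive function on $S^3$, through tangent and osculating circles. Since $|\ell_{[a,b]}(y)|=|y-a|\,|y-b|/(2\rho(a,b,y))$, we get
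\begin{equation}\label{eq:menger}
C^{-1}|y-a|\,|y-b|\leq|\ell_{[a,b]}(y)|\leq C|y-a|\,|y-b|,\qquad y\in S.
\end{equation}
Cut $S$ into $N\geq2$ half-open arcs of equal length $h$, numbered cyclically. Classify the chords by the unordered pair of arcs that contain their endpoints. For a class $\Gamma$, let $k(\Gamma)-1$ be the cyclic distance between the numbers of the two arcs. A chord divides $S$ into two parts; we call the shorter one its \emph{short arc}, breaking ties arbitrarily. If $[a,b]\in\Gamma$ and $k=k(\Gamma)$, the length of the short arc is between $(k-2)h$ and $kh$. Hence $|a-b|\leq kh$ and $\max(h,|a-b|/2)\geq kh/C$.

We verify the hypotheses of Lemma \ref{lem:key} with
\begin{equation}\label{eq:const}
\varepsilon=Ch,\qquad L_\Gamma=\frac C{k(\Gamma)h},\qquad L=\frac{C\log N}h.
\end{equation}

(H1): Let $\ell$ be the signed distance to the tangent at $y$, chosen nonnegative on $S$. Letting both endpoints of the chord in \eqref{eq:menger} tend to this point gives $|z-y|^2\leq C\ell(z)$ for $z\in S$. So $\W(\delta_y,q)^2\leq C\ell(\bar q)\leq C|y-\bar q|$, and $\W(\delta_y,q)\leq h+Ch^{-1}|y-\bar q|$.

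(H2): Let $f=[a,b]$ and $e=[a',b']$ belong to $\Gamma$, labelled so that $|a-a'|\leq h$ and $|b-b'|\leq h$, and let $k=k(\Gamma)$. By \eqref{eq:menger}, $|\ell_f|\leq Ckh^2$ on $e$. Therefore
\[
\int|\ell_f|\de p\leq J_f(p)+|\bar p-\bar q|+Ckh^2 .
\]
If $y\in S$ and $\dist(y,\{a,b\})\geq h$, then the farther of $a$ and $b$ is at distance at least $kh/C$ from $y$. By \eqref{eq:menger} again,
\[
\dist(y,\{a',b'\})\leq2h+\frac C{kh}|\ell_f(y)|\qquad\text{for all }y\in S.
\]
Let $\tilde p$ be the image of $p$ under a nearest-point map onto $\{a',b'\}$. The $\W$-distance between two probability measures on $\{a',b'\}$ equals the distance between their barycentres. So $\W(\tilde p,q)\leq\W(p,\tilde p)+|\bar p-\bar q|$, and
\[
\W(p,q)\leq2\int\dist(y,\{a',b'\})\de p+|\bar p-\bar q|\leq Ch+\frac Ch|\bar p-\bar q|+\frac C{kh}J_f(p).
\]

(H3): Choose $\ell_e$ positive on the side of the short arc of $e$. Since $|\ell_e|=2\ell_e^+-\ell_e$, it suffices to bound the gradient of $\sum_e\alpha_e\ell_e^+$ at a point $z\in\conv S$ that lies on none of the chords. Its norm is at most the total weight of the chords with $\ell_e(z)>0$. The short arcs of two noncrossing chords are nested or have disjoint interiors. In the second case the two sets $\{\ell_e>0\}\cap\conv S$ are disjoint. So the chords with $\ell_e(z)>0$ have nested short arcs.

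Consider those among them whose class has $k(\Gamma)=k$. Their short arcs are nested and differ in length by at most $2h$. Each of the two endpoints thus ranges over an arc of length at most $2h$, and at most nine classes occur. The total weight is therefore at most $9\sum_{k=1}^NC/(kh)\leq Ch^{-1}\log N$.

Lemma \ref{lem:key} and \eqref{eq:const} now give $\omega_S(\delta)\leq C(N^{-1}+\delta N\log N)$. We take $N=\lceil(\delta\log(1/\delta))^{-1/2}\rceil$.

\textit{Lower bound.} Choose orthonormal coordinates with $0\in S\subset\{y_1\geq0\}$. The set $\conv S$ contains a disc tangent to $S$ at $0$. So there are $r,\beta>0$ with
\[
\{s^2\}\times[-2\beta s,2\beta s]\subset\conv S\qquad\text{for }0\leq s\leq r.
\]
Let $Q$ be the martingale kernel that splits a point of $\conv S$ between the endpoints of the vertical chord through it. Note that $Q$ is affine along each vertical chord.

For $N\geq2$ put $h=r/N$ and $Z=\sum_{k=1}^{N-1}2/(2k+1)$. Let $(I,J)$ be a random pair with
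\[
\mathbb P(I=k,\,J=k+1)=\mathbb P(I=k+1,\,J=k)=\frac1{(2k+1)Z},\qquad1\leq k<N.
\]
Then $I$ and $J$ have the same law, $|I-J|=1$ and $I\leq2J$. The quantity $\E[(J^2-I^2)\mathbf 1_{\{I=k\}}]$ vanishes for $1<k<N$ and equals $\pm1/Z$ for $k\in\{1,N\}$. With an independent uniform sign $\theta$, define the $\conv S$-valued variables
\[
X=(h^2I^2,\ \theta\beta hI),\qquad X''=(h^2J^2,\ \theta\beta hI),\qquad X'=\E[X''\mid I,\theta].
\]
Obtain $Y$ from $X$ and $Y'$ from $X''$ by applying $Q$. Averaging over $\theta$ shows that the laws of $Y$ and $Y'$ are the images under $Q$ of the laws of $(h^2I^2,0)$ and $(h^2J^2,0)$. So $Y$ and $Y'$ have the same law $\nu$. Let $\mu$ and $\mu'$ be the laws of $X$ and $X'$. Both $(X,Y)$ and $(X',Y')$ are martingales, and
\[
\W(\mu,\mu')\leq\E|X-X'|=2h^2/Z=:\delta_N.
\]

As a function of arc length, the first coordinate $w$ of $S$ is nonnegative, periodic and $C^2$. Thus $(w')^2\leq2w\max|w''|$, and $\sqrt{y_1}$ is Lipschitz on $S$. Extend it to a Lipschitz function $u$ on $\R^2$ and consider the Lipschitz cost
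\[
c(x,y)=-\big|u(y)-|x_2|/\beta\big|.
\]
The first coordinate has the same law under $\mu$ and $\nu$. Every $\pi\in\Pi_M(\mu,\nu)$ therefore satisfies $\int(y_1-x_1)^2\de\pi=0$, and $V^M_c(\mu,\nu)=0$. On the other hand, $c(X',Y')=-h|J-I|=-h$. Hence $\omega_S(\delta_N)\geq h/C$.

Finally, $\delta_N$ is of order $1/(N^2\log N)$, so $h$ is of order $\sqrt{\delta_N\log(1/\delta_N)}$ for large $N$. Since $\omega_S$ is nondecreasing and $\delta_N/\delta_{N+1}$ is bounded, the lower bound follows for all $\delta\in(0,\frac12]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MWI}]
Let $\pi\in\Pi_M(\mu,\nu)$ and let $a$ be an atom of $\mu$. The function $|\cdot-a|$ is convex and $1$-Lipschitz, so
\[
\W(\mu,\nu)\geq\int\Big(\int|y-a|\de\pi_x(y)-|x-a|\Big)\de\mu(x)\geq\mu(\{a\})\int|y-a|\de\pi_a(y).
\]
Summing over the atoms gives $\M(\mu,\nu)\leq N\W(\mu,\nu)$.

For the converse fix $\varepsilon\in(0,1)$. We first find $o,y_1,\dots,y_N\in S$ such that the numbers $r_i=|y_i-o|$ are positive, the directions $u_i=(y_i-o)/r_i$ are distinct, and
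\begin{equation}\label{eq:fan}
r_{i+1}<\varepsilon r_i,\qquad|u_{i+1}-u_i|<\varepsilon\qquad\text{for }1\leq i<N.
\end{equation}
Some $o\in S$ has no neighbourhood in $S$ that lies in a line. Otherwise each point would determine a line, since $S$ has no isolated points. This line would be locally constant, hence constant, and would contain $S$. Take a sequence in $S\setminus\{o\}$ that tends to $o$. After passing to a subsequence, \eqref{eq:fan} holds, and the directions are either distinct or all equal. In the second case $y_1,\dots,y_N$ lie on a line through $o$. We then replace $o$ by a point of $S$ off this line, so close to $o$ that \eqref{eq:fan} still holds. This makes the directions distinct.

Translate $o$ to the origin. Put $r_{N+1}=\varepsilon r_N$, $x_i=r_{i+1}u_i$ and $Z=\sum_{i=1}^N1/r_{i+1}$, and define
\[
\mu=\frac1Z\sum_{i=1}^N\frac{\delta_{x_i}}{r_{i+1}},\qquad\nu=\frac1Z\sum_{i=1}^N\frac{\delta_{y_i}}{r_i}+\frac1Z\Big(\frac1{r_{N+1}}-\frac1{r_1}\Big)\delta_0 .
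\]
Splitting each $x_i$ between $0$ and $y_i$ gives a martingale coupling, so $(\mu,\nu)\in\Pairs(S)$. There is no other one. Indeed, $\int|x|\de\mu=N/Z=\int|y|\de\nu$, so equality in the triangle inequality forces the kernel at $x_i$ onto the ray $\R_+u_i$. This ray meets the support of $\nu$ only in $0$ and $y_i$. Hence
\[
Z\,\M(\mu,\nu)=\sum_{i=1}^N2\Big(1-\frac{r_{i+1}}{r_i}\Big)\geq2N(1-\varepsilon).
\]
For a $1$-Lipschitz function $f$ with $f(0)=0$, \eqref{eq:fan} gives
\[
Z\int f\de(\nu-\mu)=\frac{f(y_1)}{r_1}-\frac{f(x_N)}{r_{N+1}}+\sum_{i=1}^{N-1}\frac{f(y_{i+1})-f(x_i)}{r_{i+1}}\leq2+N\varepsilon.
\]
Thus $\M(\mu,\nu)/\W(\mu,\nu)\geq2N(1-\varepsilon)/(2+N\varepsilon)$, which tends to $N$ as $\varepsilon\to0$. On subsets of a line, \eqref{eq:MWI} holds by \cite{JM}.
\end{proof}

\begin{remark}[An explicit instance]
On the curve $\gamma(t)=(t,t^2,t^3)$ the functions $\ell_k\circ\gamma$ are cubic polynomials with known roots, and
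\[
\Lambda=\frac{(t_4-t_2)(t_8-t_6)(t_9-t_3)(t_7-t_1)}{(t_8-t_4)(t_6-t_2)(t_9-t_7)(t_3-t_1)}.
\]
This equals $1$ for $(t_1,\dots,t_9)=(-6,-3,-2,-1,0,1,2,3,6)$. The two sequences of Theorem \ref{thm:main} (i) arise by letting $t_1$ approach $-6$ from either side.
\end{remark}

\begin{remark}[Scope]
Our counterexamples move both marginals, whereas the first marginal is fixed in the example of \cite{BJ}. Only the positions of the atoms change, so the marginals converge in every Wasserstein distance.

Connectedness cannot be dropped from Theorem \ref{thm:main}: on the vertex set of a tetrahedron every pair has exactly one martingale coupling, so (S3) holds. We do not classify disconnected sets. Two statements do carry over to them. Instability passes from a set to all its closed supersets, and Lemma \ref{lem:compact} applies to compact planar sets in convex position whether or not they are connected.
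\end{remark}

\end{document}
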